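# Multiclass Generalized Linear Models under Label Corruption with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that every canonical generalized linear model (GLM) with a fixed number of labels can be learned in quasi-polynomial time when a constant fraction of the labels is corrupted, whatever the covariate distribution. With $k$ labels and corruption rate $\alpha$, the algorithm TMC (Trimmed Moment Calibration) estimates the clean label probabilities to total variation error $O(k\alpha)+\epsilon$. It needs no tail, margin or norm assumption. In polynomial time it loses a factor that is an arbitrarily small power of the problem size. For multiclass linear classification with Massart noise, where each wrong label has probability at most $\eta$, it reaches error $(k-1)\eta+\epsilon$ in quasi-polynomial time. To our knowledge, such guarantees were previously known only for two labels. We also show that with three labels, arbitrarily little corruption can hide the model from every polynomial moment, and hence from likelihood reweighting.

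## 1 Introduction

A GLM with canonical link and $k$ possible labels assigns to a covariate vector $x$ the label probabilities
$$P_j(x)=\frac{\exp\langle w_j,x\rangle}{\sum_{l}\exp\langle w_l,x\rangle},\qquad j\in[k].\tag{1}$$
The sufficient statistics and the base measure are absorbed into the vectors $w_j$. This is multinomial logistic regression. As the weights grow, it becomes the linear classifier $\arg\max_j\langle w_j,x\rangle$.

Mukhoty, Dey and Kar [1] set out to learn all GLMs from corrupted labels with one method, SVAM. Their theorems assume Gaussian or sub-Gaussian covariates, and none concerns classification. For two classes, Diakonikolas, Gouleakis and Tzamos [2] showed that linear classifiers can be learned under Massart noise with no distributional assumption. This paper removes distributional assumptions for any number of classes.

**Problem Description:** Covariates $x_1,\dots,x_n$ are drawn independently from an arbitrary distribution $\mathcal D$ on
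$$\mathcal X=\{x\in\mathbb Z^d:\ \|x\|_\infty\le 2^b,\ \text{last coordinate equal to }1\}.$$
Here $b\ge1$ is the bit length, as in [2]. Because of the last coordinate, affine functions are linear forms. Clean labels are drawn from $P(x_t)$ and some are then corrupted. The goal is an efficiently evaluable $\hat P$ with small
$$\operatorname{err}(\hat P)=\mathbb E_{x\sim\mathcal D}\,\mathrm{TV}\big(\hat P(x),P(x)\big).$$
For a target accuracy $\epsilon\in(0,1)$, the problem size is $N=\lceil\max\{dbk/\epsilon,N_0\}\rceil$, where $N_0$ is a large absolute constant.

**Breakdown Point:** Since the error is at most 1, we use this term for the corruption rate up to which the error stays below a small fixed constant. We want it to be independent of $d$, $\mathcal D$ and the weights.

**Adversary Models:** The *partially adaptive* adversary of [1] picks a set $B$ of at most $\alpha n$ indices before the data are drawn. It then sees the model and all the data, and rewrites the labels in $B$. For a deterministic classifier $f$ we also consider *Massart noise of level $\eta$*. There the examples are independent, and $\Pr[y=j\mid x]\le\eta$ for all $x$ and all $j\ne f(x)$.

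**Contributions:** For every covariate distribution, TMC achieves:

1. error $O(k\alpha)+\epsilon$ in time $N^{O(\log N)}$ against the partially adaptive adversary, which gives breakdown point $\Omega(1/k)$ (Theorem 3);
2. error $O(k\alpha N^{\delta})+\epsilon$ in time $N^{O(1/\delta)}$, for every $\delta\in(0,1]$ (Theorem 3);
3. classification error $(k-1)\eta+\epsilon$ under Massart noise, in time $N^{O(\log N\log(k/\epsilon))}$ (Theorem 4).

Theorem 1 gives an obstruction that separates three classes from two. We do not obtain polynomial time at a constant corruption rate.

## 2 Related Works

Most efficient algorithms for robust GLMs rely on regular covariates. This includes SVAM [1] and trimmed likelihood maximization [3]. Robust algorithms for multi-index models, which include multiclass classifiers, are known for Gaussian [4] and log-concave [5] covariates. Robust estimators for general designs exist [6, 7], but without polynomial-time guarantees.

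The distribution-free algorithms we know of concern a single linear index. They cover halfspaces with Massart noise [2, 8, 9], classification under misspecified binary GLMs [8], and linear regression with contaminated responses [10]. For two classes, there is statistical query evidence that error $\eta+\epsilon$ is the best possible in polynomial time [11].

Less is known for $k\ge3$. Fitting random subsamples, as in Kearns and Li [12], tolerates in polynomial time a corruption rate of order $(\log d)/d$ for fixed $k$. Methods based on rational approximation [13] need small weights or a margin, whereas here the margin may be exponentially small in $d$. Diakonikolas, Ma, Ren and Tzamos [14] prove superpolynomial statistical query lower bounds for multiclass classification under random noise. Their benchmark is the best error on the given distribution, while ours is the bound on the noise rate. If the adversary may choose the corrupted positions after seeing the data, learning is believed to be hard already for two classes [15].

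TMC combines two known tools: the outlier removal of [16, 17] and the iterative correction used for multicalibration [18]. Lemma 7 is close in spirit to the scalar reweighting lemma of Barak, Kothari and Steurer [19]. Theorem 1 builds on Stieltjes' observation that log-normal moments do not determine a distribution, in its discrete form [20]. The main new ingredient is Lemma 6, which shows that corruption can stay hidden from low moments only if the ratios of successive moments grow geometrically.

## 3 The TMC Algorithm

A natural way to improve a predictor is to look for a linear form that correlates with its residuals. For two classes this works. Suppose $h$ separates the classes, the noise rate is at most $\alpha$, and the current prediction is a constant $p\in(\alpha,1-\alpha)$. Then $\mathbb E[(\mathbf 1[y=1]-p)h(x)]>0$. For three classes the approach fails, even with polynomials in place of linear forms.

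**Theorem 1 (Moments can be uninformative).** *Let $f(x)=\arg\max(x_1,-x_1,x_2)$ on $\mathbb R^2$. For every $\alpha\in(0,1/2)$ there is a distribution of $(x,y)$, with all moments finite, such that:*

1. *$\Pr[y\ne f(x)\mid x]\le\alpha$ almost surely;*
2. *no class of $f$ has probability above $1/2$;*
3. *for every polynomial $g$, $\mathbb E[g(x)\mid y]$ does not depend on $y$.*

Consider the infinite-sample version of SVAM on this distribution, started at the origin. At a constant predictor its weights depend only on the label. By item 3 and convexity, the weighted likelihood is again maximized by a constant predictor. So its error stays at least $1/2$ under every variance schedule, even with polynomial features.

**Key Idea:** Let $h$ separate two frequent classes. Corrupted points of a third class can cancel the correlation with $h$ if they lie where $|h|$ is large. But they come with about $1/\alpha$ times as many clean points of that third class. Even powers of $h$ detect these, unless the two frequent classes have points still further out. Those points must in turn be cancelled in the next odd power.

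Hiding from degree $J$ therefore forces $|h|$ to span a range exponential in $J$. Removing a few outliers limits the range of every linear form to a polynomial in $N$. After that, degree $O(\log N)$ suffices.

### 3.1 Cells and Trimming

Given a degree $J$ with $4\le J\le\sqrt N$, set
$$\gamma=N^{-3},\qquad M=N^{16},\qquad \tau=N^{-20J},\qquad n=N^5\tau^{-4}.$$

**Cells:** TMC maintains a function $p:\mathcal X\to[0,1]^k$. Let $\hat y(x)=\arg\max_jp_j(x)$, with ties broken by index. Let $\bar p_j(x)$ be the smallest multiple of $\gamma$ strictly above $p_j(x)$. For $i\ne j$ and grid values $u,v$, the cell named $\kappa=(i,j,u,v)$ is
$$C_\kappa=\{x:\ \hat y(x)=i,\ \bar p_i(x)=u,\ \bar p_j(x)=v\}.$$
There are at most $N^9$ names. Each $x$ lies in exactly $k-1$ cells, and nonempty cells have $u\ge v$.

**Trimming:** Start with the sample points in $C_\kappa$, and let $A=\sum x_tx_t^\top$ over the points that remain. While some remaining point has $x_t^\top A^+x_t>M/n$, delete it and update $A$. With the final $A$, the trimmed cell is
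$$S_\kappa=\{x\in C_\kappa:\ x\in\operatorname{range}A,\ x^\top A^+x\le M/n\}.$$

**Tests:** By Gram–Schmidt, compute a rational basis $e_1,e_2,\dots$ of $\operatorname{range}A$ that is orthogonal for the form $A$. Scale each vector by a power of two so that $n/(4M)<e_m^\top Ae_m\le n/M$. Put $z_m(x)=\langle e_m,x\rangle$. Cauchy–Schwarz gives $|z_m|\le1$ on $S_\kappa$. A *test* of the cell is $\pm\mathbf 1_{S_\kappa}$ times a monomial of degree at most $J$ in the $z_m$.

> **Algorithm 1. TMC: Trimmed Moment Calibration**
>
> 1. Set $p\equiv0$.
> 2. Form and trim the cells of $p$.
> 3. Search for a cell $(i,j,u,v)$, a label $l\in\{i,j\}$ and a test $g$ of that cell with $\frac1n\sum_t(\mathbf 1[y_t=l]-p_l(x_t))\,g(x_t)>\tau$.
> 4. If one is found, replace $p_l$ by $p_l+\tau g$ clipped to $[0,1]$, and go to step 2. Otherwise return $p$.

The function $p$ is stored as its list of updates, which can be replayed at any new point. The next theorem makes no assumption on the label distribution. Write $\|F\|_1$ for the sum of the absolute coefficients of a univariate polynomial $F$.

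**Theorem 2 (TMC guarantee).** *Let the clean labels follow any conditional law $Q(x)$. Let a partially adaptive adversary of rate $\alpha$ corrupt them, and put $c=1-|B|/n$. For each name $\kappa$, fix in advance a linear form $h_\kappa$ with no zero on $\mathcal X$. TMC halts in time $N^{O(J)}$, and with probability at least $1-e^{-N}$ the following hold.*

*(a) $\sum_\kappa\mathcal D(C_\kappa\setminus S_\kappa)\le2N^{-3}$.*

*(b) For each nonempty $S=S_\kappa$, some positive multiple $a$ of $h_\kappa$ has $|a|\le1$ on $S$ and $\mathbb E[\mathbf 1_Sa^2]\ge N^{-18}$.*

*(c) For this $a$, either label $l\in\{i,j\}$ of the cell, and every $F$ of degree at most $J$ that is a signed monomial or is nonnegative on $[-1,1]$,*
$$\mathbb E\big[\mathbf 1_S(p_l-cQ_l)F(a)\big]\le\alpha\,\mathbb E\big[\mathbf 1_SF(a)_+\big]+5\tau\|F\|_1 .$$

The forms $h_\kappa$ are used only in the analysis. The algorithm does not know them.

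## 4 Robust GLM Applications with TMC

**Robust Multiclass GLMs.** Only one property of (1) is needed: the odds between any two labels are monotone along some direction.

**Definition 1.** A model $P$ is *pairwise monotone* if for all $i\ne j$ there is a vector $w_{ij}$ such that
$$\langle w_{ij},x\rangle\ge\langle w_{ij},x'\rangle\ \Longrightarrow\ P_i(x)P_j(x')\ge P_j(x)P_i(x').$$

Model (1) has this property with $w_{ij}=w_i-w_j$. So does the linear classifier with ties broken by index. The definition also allows unknown and discontinuous links, which may differ between pairs.

**Theorem 3 (Partially adaptive adversary).** *Let $P$ be pairwise monotone. Let the clean labels follow a law $Q$ with $|Q_j(x)-P_j(x)|\le\xi$ for all $x,j$, and let a partially adaptive adversary of rate $\alpha$ corrupt them. For every $\lambda\in[10,N]$, TMC followed by a thresholding step uses $N^{O(\log N/\log\lambda)}$ samples and time, and with probability at least $1-e^{-N}$ returns $\hat P$ with*
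$$\operatorname{err}(\hat P)\le5\lambda(k-1)(\alpha+\xi)+\epsilon .$$

**Model Recovery and Breakdown Point:** The well-specified case is $\xi=0$. Taking $\lambda=10$ gives error $O(k\alpha)+\epsilon$ in quasi-polynomial time. For fixed $k$ this order is optimal, because even without covariates the adversary can shift a label frequency by order $\alpha$. Taking $\lambda=\max\{10,N^\delta\}$ gives polynomial time and breakdown point $\Omega(N^{-\delta}/k)$.

**Robust Classification.** For deterministic labels the constant improves. Call $f:\mathcal X\to[k]$ *pairwise separable* if any two of its classes are strictly separated by a hyperplane. Since $\mathcal X$ is finite, multiclass linear classifiers qualify.

**Theorem 4 (Multiclass Massart noise).** *Let $f$ be pairwise separable. With $N^{O(\log N\log(k/\epsilon))}$ samples and time, TMC returns a classifier $\hat y$ that satisfies, with probability at least $1-e^{-N}$:*

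1. *$\Pr[\hat y(x)\ne y]\le(k-1)\eta+\epsilon$ under Massart noise of level $\eta$;*
2. *$\Pr[\hat y(x)\ne f(x)]\le(k-1)\alpha/(1-\alpha)+\epsilon$ against a partially adaptive adversary of rate $\alpha\le1/2$.*

For $k=2$, item 1 is the error bound of [2]. For any $k$ and $\eta\le1/k$ it cannot be lowered, since $(k-1)\eta$ is the Bayes error when every wrong label has probability exactly $\eta$. For small $\epsilon$ it beats random guessing throughout $\eta<1/k$. At $\eta=1/k$ the labels may be independent of $x$.

## Appendix A. Summary of Assumptions and Limitations

The label set is finite and the covariates are uncorrupted. The thresholding step in Theorem 3 uses an upper bound on $\alpha+\xi$.

Bounded real covariates in model (1) can be handled by rounding. If $\|x\|_\infty\le1$ and $\|w_j\|_1\le R$, rounding to $b$ bits changes $P(x)$ by $O(R2^{-b})$ in total variation, which $\xi$ absorbs.

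The output is a predictor, not a weight matrix. Against the partially adaptive adversary, we do not know whether the factor $k$ is needed. Theorem 1 is an obstruction to polynomial moments and is not a lower bound for all algorithms. The exponents are not optimized, and TMC is not meant to be practical.

## Appendix B. Proof of Theorem 1

Let $q$ be large. Put $Z=\sum_{r\text{ even}}q^{-r^2/2}$ and $\rho=Z^{-1}\sum_{r\text{ odd}}q^{-r^2/2}$, with sums over $r\in\mathbb Z$. Then $\rho\to0$ as $q\to\infty$. Define the measures
$$\mu^\pm=\frac1Z\sum_{r\text{ even}}q^{-r^2/2}\,\delta_{\pm q^r},\qquad \nu^\pm=\frac1Z\sum_{r\text{ odd}}q^{-r^2/2}\,\delta_{\pm q^r}.$$
Say that a signed measure has *signature* $(e,o)$ if, for all $m\in\mathbb Z$, its $m$-th moment is $e\,q^{m^2/2}$ for even $m$ and $o\,q^{m^2/2}$ for odd $m$. Completing the square shows that $\mu^\pm$ has signature $(1,\pm\rho)$ and $\nu^\pm$ has signature $(\rho,\pm1)$.

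Let $K=\alpha^{-2}$, $\rho'=\rho/(1-\rho)$ and $\chi=\rho'\rho(1+\rho)$. Put
$$\Lambda=\frac{\mu^-+\nu^-}{1+\rho},\qquad \Lambda'=\Lambda-(2K-1)\chi\,\frac{\mu^--\nu^-}{1-\rho}.$$
Their signatures are $(1,-1)$ and $(1,-1)-(2K-1)\chi(1,1)$. For large $q$ we have $0\le\Lambda'\le2\Lambda$. On pairs $(s,t)$ define
$$\begin{aligned}
D_1&=\mu^+\otimes\Lambda+\rho'(\nu^-\otimes\mu^++\nu^+\otimes\nu^+),\\
D_2&=\mu^-\otimes\Lambda+\rho'(\nu^+\otimes\mu^++\nu^-\otimes\nu^+),\\
D_3&=\tfrac12(\mu^++\mu^-)\otimes\Lambda'+K\rho'(\nu^++\nu^-)\otimes(\mu^++\nu^+).
\end{aligned}$$
Multiply any $D_j$ by $s^mq^{-m^2/2}$ and integrate out $s$. In all three cases the resulting measure in $t$ has signature $(0,0)$ for odd $m$, and $(1,-1)+\chi(1,1)$ for even $m$. So the $D_j$ agree on all Laurent polynomials in $(s,t)$.

Draw $(s,t,y)$ with law proportional to $D_1$, $D_2$ and $\alpha D_3$ for $y=1,2,3$. Set $x=\big(s,\,(t+1/t)(1+s^2)\big)$. Polynomials in $x$ are Laurent polynomials in $(s,t)$, which gives item 3.

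If $t<0$, then $f(x)$ is 1 for $s>0$ and 2 for $s<0$. The only wrong label that occurs is 3, and $\alpha D_3\le\alpha(D_1+D_2)$ there. If $t>0$, then $f(x)=3$ and $D_1+D_2=\alpha\cdot\alpha D_3$. This gives item 1.

Classes 1 and 2 are equally likely by symmetry. Class 3 has probability $O(K\chi)$, which tends to 0 as $q\to\infty$. This gives item 2. ∎

## Appendix C. Proof of Theorem 2

*Proof Outline.* A potential bounds the number of updates. The output therefore has a short description. A union bound over all descriptions then handles both generalization and the adversary's knowledge of the sample.

Write $\hat{\mathbb E}$ for the average over the $n$ sample indices.

**Running time.** The potential $\hat{\mathbb E}\sum_l(\mathbf 1[y=l]-p_l)^2$ starts at 1. Since $|g|\le1$, an update lowers it by at least $2\tau^2-\tau^2$, and clipping can only lower it further. So there are at most $\tau^{-2}$ updates. Each round examines at most $N^9$ cells and $2(d+1)^J$ tests per cell. All arithmetic is rational, with bit length $N^{O(J)}$.

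**Normalization.** Suppose $S=S_\kappa$ is nonempty, with matrix $A$. On $\operatorname{range}A$ write $h_\kappa=\sum_mc_mz_m$, and put $a=h_\kappa/\sum_m|c_m|$. Then $|a|\le1$ on $S$. Moreover, $\mathbf 1_SF(a)$ is a combination of tests with total absolute coefficient at most $\|F\|_1$. All undeleted points lie in $S$, so
$$\hat{\mathbb E}[\mathbf 1_Sa^2]\ge\frac{\sum_mc_m^2\,e_m^\top Ae_m}{n\big(\sum_m|c_m|\big)^2}\ge\frac1{4dM}.\tag{2}$$

**Uniform convergence.** A *record* consists of a list of at most $\tau^{-2}$ updates and one final matrix per cell name. An update is specified by a name, a matrix, a label, a sign and a monomial. The matrices are positive semidefinite, with integer entries of size at most $n4^b$. Since $\ln n\le N$, there are at most $\exp(N^4\tau^{-2})$ records.

A record determines $p$ and every $C_\kappa$, $S_\kappa$ and $a$. Let $y^\circ_t$ denote the clean label. For each record, cell, label $l$ of that cell and $0\le r\le J$, consider the sample averages of
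$$\mathbf 1_{C\setminus S},\qquad \mathbf 1_Sa^2,\qquad \mathbf 1_Sp_la^r,\qquad \mathbf 1[t\notin B,\ y^\circ_t=l]\,\mathbf 1_Sa^r,\qquad \mathbf 1[t\in B]\,\mathbf 1_S(\pm a^r)_+ .$$
Because $B$ was fixed in advance, each is an average of independent terms in $[-1,1]$. By Hoeffding's inequality, all are within $\tau$ of their means except with probability at most
$$2N^{11}\exp\big(N^4\tau^{-2}-n\tau^2/2\big)\le e^{-N}.$$
Assume this event holds.

**Conclusions.** Every sample point in $C_\kappa\setminus S_\kappa$ was deleted. By Lemma 5 below, the sum in (a) is at most $N^9(N^{-12}+\tau)\le2N^{-3}$. Part (b) follows from (2), since $1/(4dM)-\tau\ge N^{-18}$.

For (c), put $G=\mathbf 1_SF(a)$. Uniform convergence and the stopping rule give
$$\mathbb E[p_lG]\le\hat{\mathbb E}\big[\mathbf 1[y=l]G\big]+2\tau\|F\|_1 .$$
Whatever labels the adversary wrote,
$$\hat{\mathbb E}\big[\mathbf 1[y=l]G\big]\le\hat{\mathbb E}\big[\mathbf 1[t\notin B,\ y^\circ=l]G\big]+\hat{\mathbb E}\big[\mathbf 1[t\in B]G_+\big].$$
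The first term is at most $c\,\mathbb E[Q_lG]+\tau\|F\|_1$. The second is at most $\alpha\mathbb E[G_+]+2\tau\|F\|_1$. For a signed monomial this is immediate. For nonnegative $F$, use $G_+=G$ and expand each power as $a^r=(a^r)_+-(-a^r)_+$. ∎

**Lemma 5.** *Trimming deletes at most $N^{-12}n$ points from any cell.*

*Proof.* Throughout, $A$ is a positive semidefinite integer matrix with trace at most $\Theta=nd4^b$. The product of its nonzero eigenvalues is a positive integer. Hence each of them is at least $\omega=\Theta^{-d}$.

A point $x$ about to be deleted lies in $\operatorname{range}A$, so
$$x^\top(A+\omega I)^{-1}x\ge\tfrac12x^\top A^+x>M/(2n).$$
By the matrix determinant lemma, deleting it lowers $\ln\det(A+\omega I)$ by at least $M/(2n)$. This quantity stays in an interval of length $d\ln(2\Theta/\omega)=O(N^3)$. So there are at most $nN^4/M$ deletions. ∎

## Appendix D. Robust Multiclass GLMs

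*Proof of Theorem 3.* Put
$$s=\lfloor45\log N/\log\lambda\rfloor+1,\qquad J=2s+2,\qquad \eta=\alpha+\xi+2\gamma,\qquad\theta=\lambda\eta.$$
Run TMC with degree $J$. Let $\pi_j(x)=\bar p_j(x)$ if $j=\hat y(x)$ or $\bar p_j(x)\ge\theta$, and let $\pi_j(x)=0$ otherwise. Return $\hat P=\pi/\|\pi\|_1$.

We may assume $\alpha\le1/50$, since otherwise the claimed bound exceeds 1. Thus $c\ge0.98$.

*Proof Outline.* We choose a linear form for each cell and apply Theorem 2. Lemma 6 then shows that the true odds of the cell's two labels are close to the predicted odds. Summing over cells bounds the total variation.

**Choice of the forms.** Fix a name $\kappa=(i,j,u,v)$ with $u\ge v$. If $v<\theta$, take $h_\kappa\equiv1$. Otherwise put $\beta=\theta/v\le1$ and
$$\sigma=\frac c2\Big(\frac{P_i}u+\frac{P_j}v\Big),\qquad \Delta=\frac c2\Big(\frac{P_i}u-\frac{P_j}v\Big).$$
By Definition 1, $\Delta/\sigma$ is a nondecreasing function of $\langle w_{ij},x\rangle$ on $\{\sigma>0\}$. The three sets
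$$\mathcal X_-=\{\Delta<-\beta\sigma/2\},\quad \mathcal X_0=\{\sigma>0,\ |\Delta|\le\beta\sigma/2\},\quad \mathcal X_+=\{\Delta>\beta\sigma/2\}$$
are therefore strictly ordered by this linear form. Since $\mathcal X$ is finite, some affine function $h=h_\kappa$ of it has no zero on $\mathcal X$ and satisfies
$$h\le-1\text{ on }\mathcal X_-,\qquad |h|\le1\text{ on }\mathcal X_0,\qquad h\ge1\text{ on }\mathcal X_+.\tag{3}$$
This choice does not depend on the sample, so Theorem 2 applies.

**Moments in a cell.** Let $S=S_\kappa$ be nonempty, and write $\mathbb E_S$ for expectation conditional on $S$. By Theorem 2(b) and Jensen's inequality,
$$\mathbb E[\mathbf 1_S|a|^r]\ge N^{-9J}\ge5\tau/\gamma\qquad(0\le r\le J).$$
Apply Theorem 2(c) to $\pm a^r$, and use $|\bar p_l-p_l|\le\gamma$ and $|Q_l-P_l|\le\xi$. This gives
$$\big|\mathbb E_S[(cP_l-\bar p_l)h^r]\big|\le\eta\,\mathbb E_S|h|^r\qquad(l\in\{i,j\},\ 0\le r\le J).\tag{4}$$
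Theorem 2(b) also gives $|h|\le N^9(\mathbb E_Sh^2)^{1/2}$ on $S$.

We claim that
$$\mathbb E_S\Big|cP_j-\frac{cP_i}{u}\pi_j\Big|\le4.2\,\theta.\tag{5}$$
If $v<\theta$, then $\pi_j=0$, and (4) with $r=0$ bounds the left side by $v+\eta\le1.1\theta$.

If $v\ge\theta$, the left side equals $2v\,\mathbb E_S|\Delta|$. Since $\eta/u\le\eta/v=\beta/\lambda$, inequality (4) supplies the moment hypothesis of Lemma 6. The range hypothesis holds with $R=N^9<\lambda^{s/5}$. The lemma gives $\mathbb E_S|\Delta|\le2.1\beta$, which proves (5).

**Summing over cells.** For every $t\ge0$,
$$c\,\mathrm{TV}(P,\hat P)\le\tfrac12\big(\|cP-t\hat P\|_1+|t-c|\big)\le\|cP-t\hat P\|_1 .$$
At a point with $\hat y(x)=i$, choose $t$ so that $t\hat P=(cP_i/\bar p_i)\pi$. Coordinate $i$ of the difference vanishes. The other $k-1$ coordinates are the quantities in (5) for the cells containing $x$.

Points trimmed from some cell have total probability at most $2N^{-3}$. Also $\sum_\kappa\mathcal D(S_\kappa)\le k-1$. Therefore
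$$c\cdot\operatorname{err}(\hat P)\le4.2(k-1)\theta+2N^{-3}.$$
It follows that
$$\operatorname{err}(\hat P)\le5\lambda(k-1)(\alpha+\xi)+10kN^{-2}+3N^{-3}.$$
The last two terms sum to at most $k/N\le\epsilon$. ∎

**Lemma 6 (Moment growth).** *Let $0<\beta\le1$ and $\lambda\ge10$, and let $s\ge1$ be an integer. Let $h,\sigma,\Delta$ be bounded random variables that satisfy $|\Delta|\le\sigma$ and (3). Write $m_r=\mathbb E|h|^r$. Suppose that*
$$|\mathbb E[(\sigma-1)h^r]|\le\frac\beta\lambda m_r\quad\text{and}\quad|\mathbb E[\Delta h^r]|\le\frac\beta\lambda m_r\qquad(0\le r\le2s+2),$$
*and that $0<|h|\le R\sqrt{m_2}$ for some $R<\lambda^{s/5}$. Then $\mathbb E|\Delta|\le2.1\beta$.*

*Proof.* Checking the three cases of (3), and the case $\sigma=0$, gives the pointwise bounds
$$\Delta h\ge|\Delta|-\beta\sigma,\qquad \Delta h^r\ge\tfrac\beta2\sigma|h|^r-\beta\sigma\quad(r\text{ odd}).\tag{6}$$
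For even $r\le2s+2$, the hypothesis gives $0.9m_r\le\mathbb E[\sigma h^r]\le1.1m_r$. So the first bound in (6) yields
$$\mathbb E|\Delta|\le\beta m_1/\lambda+1.1\beta.$$
It remains to show that $m_1\le\lambda$.

Suppose instead that $m_1>\lambda$. Then $m_r\ge\lambda$ for all $r\ge1$. For odd $r\le2s-1$, the second bound in (6) gives
$$\mathbb E[\sigma|h|^r]\le2m_r/\lambda+2.2\le4.2\,m_r/\lambda .$$
Thus $\sigma$ nearly preserves the even moments but shrinks the odd absolute moments. Hölder's inequality links the two:
$$(0.9\,m_{r+1})^3\le\big(\mathbb E[\sigma h^{r+1}]\big)^3\le\big(\mathbb E[\sigma|h|^r]\big)^2\,\mathbb E[\sigma h^{r+3}]\le\Big(\frac{4.2\,m_r}\lambda\Big)^2\,1.1\,m_{r+3}.$$

Let $\varrho_r=m_{r+1}/m_r$, which is nondecreasing in $r$ by Cauchy–Schwarz. Since $4.2^2\cdot1.1/0.9^3<36$, the last display gives
$$\frac{\lambda^2}{36}\le\frac{\varrho_{r+1}\varrho_{r+2}}{\varrho_r^2}\le\frac{\varrho_{r+2}^2}{\varrho_r^2}.$$
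Hence $\varrho_{r+2}\ge(\lambda/6)\varrho_r\ge\lambda^{1/5}\varrho_r$. Applying this for $r=1,3,\dots,2s-1$ gives $\varrho_{2s+1}\ge\lambda^{s/5}\varrho_1$.

On the other hand, $\varrho_{2s+1}\le\sup|h|\le R\sqrt{m_2}\le R\varrho_1$. This contradicts $R<\lambda^{s/5}$. ∎

## Appendix E. Robust Classification

*Proof of Theorem 4.* Put
$$\zeta=\frac{\epsilon}{2k},\qquad w=\lceil\log_2(6/\zeta)\rceil,\qquad L=\lfloor18\log_2N\rfloor,\qquad J=6wL+4w.$$
Note that $\zeta\ge3\gamma$. For $\kappa=(i,j,u,v)$, choose $h_\kappa$ positive on class $i$, negative on class $j$, and nowhere zero on $\mathcal X$.

For item 1, apply Theorem 2 with $Q$ the noisy label law, $\alpha=0$ and $c=1$. For item 2, apply it with $Q_l=\mathbf 1[f=l]$, and set $\eta=\alpha$. In both cases
$$cQ_l+\alpha\le\mathbf 1[f=l]+\eta.$$

**Every nonempty trimmed cell has $v<\eta+\zeta$.** Suppose not. Then $p_i,p_j\ge\eta+2\zeta/3$ on $S$. For nonnegative $F$ of degree at most $J$ and $l\in\{i,j\}$, Theorem 2(c) gives
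$$\tfrac{2\zeta}3\,\mathbb E[\mathbf 1_SF(a)]\le\mathbb E\big[\mathbf 1_S\mathbf 1[f=l]F(a)\big]+5\tau\|F\|_1 .$$

Take $F_\pm$ and $Z$ from Lemma 7, applied to $\mathcal D$ restricted to $S$. Use $F_+$ with label $j$, whose class lies in $\{a<0\}$. Use $F_-$ with label $i$, whose class lies in $\{a>0\}$. Adding the two inequalities gives
$$\tfrac{2\zeta}3Z\le2^{1-w}Z+10\tau4^w .$$
Since $2^{1-w}\le\zeta/3$, this implies
$$N^{-9J-21}\le\zeta Z/3\le10\cdot2^JN^{-20J},$$
which is false.

**The error.** Theorem 2(c) with $F=-1$ now gives $c\,\mathbb E[\mathbf 1_SQ_j]\le(\eta+\zeta)\mathcal D(S)+5\tau$. Summing over cells and using Theorem 2(a),
$$c\,\mathbb E\sum_{j\ne\hat y(x)}Q_j(x)\le(k-1)(\eta+\zeta)+3N^{-3}\le(k-1)\eta+\epsilon/2 .$$
In item 1 the left side is $\Pr[\hat y\ne y]$. In item 2 it is $c\Pr[\hat y\ne f]$, with $c\ge1-\alpha\ge1/2$. ∎

**Lemma 7 (One-sided polynomials).** *Let $\mu$ have total mass at most 1. Let $|a|\le1$ and $\int a^2d\mu\ge N^{-18}$. With $w,L,J$ as above, there are nonnegative polynomials $F_\pm$ of degree at most $J$ with $\|F_\pm\|_1\le4^w$, and a number $Z\ge N^{-9J-18}$, such that*
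$$\int\big(F_+(a)+F_-(a)\big)\,d\mu\ge Z,\qquad \int_{a<0}F_+(a)\,d\mu+\int_{a>0}F_-(a)\,d\mu\le2^{1-w}Z .$$

*Proof.* Let $m_r=\int|a|^rd\mu$ and $R_\ell=m_{2\ell+2}/m_{2\ell}$. The sequence $R_\ell$ is nondecreasing and lies in $[N^{-18},1]$. Since $2^{L+1}>N^{18}$, some $\ell\in\{0,3w,\dots,3wL\}$ has $R_{\ell+3w}\le2R_\ell$. Put $s=\sqrt{R_\ell}$ and
$$F_\pm(a)=a^{2\ell}\big(a(s\pm a)\big)^{2w},\qquad Z=s^{4w}m_{2\ell}.$$
The degree is $2\ell+4w\le J$, and $\|F_\pm\|_1=(1+s)^{2w}\le4^w$. Also $Z\ge N^{-18(2w+\ell+1)}\ge N^{-9J-18}$.

Write $t=|a|/s$. The choice of $\ell$ gives
$$\int a^{2\ell}t^{2w}d\mu\ge m_{2\ell},\qquad \int a^{2\ell}t^{6w}d\mu\le8^wm_{2\ell}.$$
Since $F_++F_-\ge s^{4w}a^{2\ell}t^{2w}$, the first claim follows.

For the second, $F_+$ on $\{a<0\}$ and $F_-$ on $\{a>0\}$ both equal $s^{4w}a^{2\ell}(t|1-t|)^{2w}$. For all $t\ge0$ we have $t|1-t|\le\max\{1,t^3\}/4$. So the two integrals sum to at most $16^{-w}(1+8^w)Z\le2^{1-w}Z$. ∎
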